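# Beyond the Entropy Bound: The Minimax Cost of Adaptively Regulating an Unknown Linear Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of adaptation is commonly estimated from the metric entropy of the uncertainty set. For an $n$-dimensional linear system with noise variance $\sigma^2$, whose matrix is known only to have spectral norm at most one, this gives a regret lower bound of order $\sigma^2n^2\log T$. We ask whether this is the true cost, and show that it is not. For all large $n$ and every horizon $T$, we determine the minimax regret up to absolute constants. For $T\ge n$ it is of order $\sigma^2(n^3/\log n+n^2\log T)$, so the entropy term dominates only at horizons nearly exponential in $n$. The lower bound holds for every controller and needs no excitation hypothesis. The upper bound is attained by least squares with a short burst of probing. As consequences, we obtain the order of the minimum time needed to reach a given average regret, and we show that no feedback improves on zero input, to first order, over horizons $o(n/\log n)$.

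## I. Introduction

What does adaptation cost? Can the cost be read off from the size of the uncertainty set? Pursuing a programme of Zames [2], Raginsky [1] proved a "Meta-Theorem" that uses Kolmogorov entropy to bound from below the divergence accumulated in closed loop. His test case is the regulation of
$$Y_{t+1}=AY_t+U_t+V_{t+1},\qquad A\in\mathbb R^{n\times n},\quad \|A\|\le1. \tag{1}$$
He showed that a persistently exciting controller needs $\Omega\big(\frac{n^2\sigma^2}{\varepsilon}\log\frac1\varepsilon\big)$ steps to bring its average regret below $\varepsilon$. The factor $n^2$ counts the unknown parameters, so it looks final. We find the following.

1. The entropy bound remains valid without persistent excitation.
2. There is a second cost, of exact order $\sigma^2n^3/\log n$, which is paid during start-up.
3. These two costs account for the whole minimax regret.

The second cost has a geometric origin. An orthogonal $A$ does not dissipate noise, and it sends the unexplored part of the state in a direction the controller cannot predict. Feedback can remove only what falls back into explored directions. The fraction removed per step is about $\Omega/n$, where $\Omega$ measures the overlap of two subspaces. We show that each unit of overlap must be bought by multiplying the energy of the state by a constant. A polynomial budget therefore buys $O(\log n)$ units, and the energy stays at order $\sigma^2n^2/\log n$ for order $n$ steps. The harder half of the paper shows that this logarithmic saving can be realized from noisy data for every contraction $A$.

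Logarithmic regret in fixed dimension is classical [3], [4]. For linear-quadratic control with a known input matrix and a known stabilizing gain, Jedra and Proutiere [5] obtain $\tilde O(n^2\log T)$ plus an unspecified polynomial term. Liu [6] determines the order in $T$ of the minimax regret on compact families, with constants that depend on the family. Start-up costs exponential in $n$ are known for strongly expanding matrices (Chen and Hazan [7]), and exponential hardness is known for underactuated systems [8]. Neither applies to (1), whose cost is polynomial. To our knowledge, no earlier lower bound for (1) exceeds the parameter count, and no sharp upper bound was known.

We borrow several tools. Conditioning a rotation-invariant matrix on the directions already queried comes from [7], [9]. Weighted least squares in adaptive control goes back to [12], [13], and the determinant identity in Section VI-C to [14]. Lemmas 1, 2 and 5 adapt standard arguments [5], [10], [11], [15]. The new ingredients are the overlap inequality of Section V and the damping mechanism of Section VI.

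## II. The ingredients: system, controllers, regret

In (1), the $V_t$ are i.i.d. $N(0,\sigma^2I)$, and the system starts from rest, so $Y_1=V_1$. The uncertainty set is $\Lambda=\{A:\|A\|\le1\}$. A controller $\gamma$ chooses $U_t$ as a Borel function of $Y_1,\dots,Y_t$ and, if it is randomized, of an independent seed. As in [1], [4], its regret is
$$R_T(\gamma,A)=\mathbb E_{A,\gamma}\sum_{t=1}^T|AY_t+U_t|^2=\sum_{t=1}^T\big(\mathbb E_{A,\gamma}|Y_{t+1}|^2-n\sigma^2\big).$$

**Definition 1.** The *minimax regret* and the *minimum adaptation time* are
$$R_T^*=\inf_\gamma\sup_{A\in\Lambda}R_T(\gamma,A),\qquad T^*(\varepsilon)=\min\{T\ge1:R_T^*<\varepsilon T\}.$$

Thus one horizon must serve all $A\in\Lambda$, which is the convention used in the proof in [1].

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The letters $c,C,n_0$ denote positive absolute constants that may change from line to line. Asymptotic notation refers to $n\to\infty$ and is uniform in $A$. By scaling, we take $\sigma=1$ in all proofs and auxiliary statements. Standard facts about Gaussian concentration and nets can be found in [16].

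## III. Prelude: identification error and the entropy bound

The disturbance excites the system whatever the controller does. The following lemma, proved in Appendix I, quantifies this.

**Lemma 1.** *Fix any controller and a block $\mathcal I$ of $L$ consecutive times. Put*
$$G=\sum_{t\in\mathcal I}Y_tY_t^\top,\qquad \hat A_{\mathcal I}=\sum_{t\in\mathcal I}(Y_{t+1}-U_t)Y_t^\top G^{+},$$
*where $G^+$ is the pseudoinverse. For all $B\ge L$ and $x>0$,*
$$\mathbb P\Big(\operatorname{tr}G\le B,\ \|\hat A_{\mathcal I}-A\|^2>\frac CL\Big[n\log\Big(2+\frac B{nL}\Big)+x\Big]\Big)\le e^{-x}+\Big(\frac{144B}{L}\Big)^{n/2}e^{-L/4}.$$

**Proposition 1.** *If $n\ge n_0$ and $T\ge n^2$, then $R_T^*\ge cn^2\log T$.*

*Proof.* We may assume that $\sup_AR_T(\gamma,A)\le n^2\log T$. Then $\mathbb E\sum_{t\le T}|Y_t|^2\le2T^2$. Apply Markov's inequality and Lemma 1 with $L=T$, $B=20T^2$ and $x=3$. For every $A$, the least-squares error is at most $T^{-1/6}$ with probability at least $1/2$.

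Take a largest $3T^{-1/6}$-separated subset of $\Lambda$. By comparing volumes, its log-cardinality $H$ is at least $n^2\log(T^{1/6}/3)$. Rounding the estimate identifies each of its members with probability at least $1/2$. The Meta-Theorem [1, Theorem 1] says that this success probability times $H$ is at most $\log2$ plus the summed conditional divergences of the output kernels from arbitrary auxiliary kernels. With auxiliary kernels $N(0,I)$, it reads
$$\tfrac12H\le\tfrac12\sup_AR_T(\gamma,A)+\log2.\qquad\blacksquare$$

## IV. The main theorem

Let $\log_+x=\max\{\log x,0\}$ and
$$\psi(n,T)=n\,\min\{T,n\}\,\min\Big\{T,\frac n{\log n}\Big\}+n^2\log_+\frac Tn .$$

**Theorem 1.** *For all $n\ge n_0$ and $T\ge1$,*
$$c\,\sigma^2\psi(n,T)\le R_T^*\le C\sigma^2\psi(n,T).$$
*The lower bound holds for randomized controllers. The upper bound is attained by zero input when $T\le n/\log n$, and by a single deterministic controller for all larger $T$.*

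The two bounds are proved in Sections V and VI.

**Corollary 1.** *For $n\ge n_0$ and $0<\varepsilon\le cn\sigma^2$,*
$$T^*(\varepsilon)=\Theta\Big(\frac{\sigma^2}{\varepsilon}\Big[\frac{n^3}{\log n}+n^2\log\frac{n\sigma^2}{\varepsilon}\Big]\Big).$$

*Proof.* Since $\psi\ge nT$ for $T\le n$, we have $T^*(\varepsilon)>n$. Put $x=T/n>1$, $a=n/\log n$ and $b=n\sigma^2/\varepsilon\ge1$. The inequality $R_T^*<\varepsilon T$ requires $x>cb(a+\log x)$. This forces $x\ge b$, and hence $x>cb(a+\log b)$. Conversely, it suffices that $x>Cb(a+\log x)$, which holds when $x$ is a large constant multiple of $b(a+\log b)$. $\blacksquare$

Entropy does not detect the new term. The ball $\|A\|\le1/2$ has the same packing numbers as $\Lambda$, up to a factor of two in the separation. On that ball, zero input keeps $\mathbb E|Y_t|^2\le\frac43n\sigma^2$, so Lemma 5 below gives regret $O\big(\sigma^2n^2(\log^2n+\log T)\big)$.

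## V. Fundamental limits of the start-up

**Theorem 2.** *Let $A$ be Haar distributed on the orthogonal group, and let $1\le T\le n/10$. Every controller satisfies*
$$\mathbb E\,R_T(\gamma,A)\ge\sigma^2(n-T-2)\sum_{t=1}^T\sum_{j=1}^t n^{-25j/n}.$$

*Proof.* By conditioning on the seed, we may take $\gamma$ deterministic. We may also assume $\mathbb ER_T\le n^3$, since otherwise there is nothing to prove.

Let $\mathcal F_t$ be generated by $V_1,\dots,V_t$ and $AY_1,\dots,AY_{t-1}$. Let $P_t$ be the orthogonal projection onto $\operatorname{span}(Y_1,\dots,Y_t)$, and set
$$z_t=(I-P_{t-1})Y_t,\qquad q_t=z_t/|z_t|,\qquad w_t=Aq_t.$$
Here $z_t\ne0$ almost surely. Let $Q_t$ project onto $\{w_1,\dots,w_{t-1}\}^\perp$.

The vector $q_t$ is $\mathcal F_t$-measurable, and $\mathcal F_{t+1}$ is generated by $\mathcal F_t$, $w_t$ and $V_{t+1}$. By induction and invariance, $A$ given $\mathcal F_t$ is uniform among the orthogonal matrices with $Aq_s=w_s$ for $s<t$. Hence, given $\mathcal F_t$ and $V_{t+1}$, the vector $w_t$ is uniform on the unit sphere of the range of $Q_t$.

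We have $AY_t+U_t=|z_t|w_t+b_t$ with $b_t$ measurable with respect to $\mathcal F_t$. Therefore
$$\mathbb E|AY_t+U_t|^2\ge\mathbb E|z_t|^2\ge e^{u_t},\qquad u_t:=\mathbb E\log|z_t|^2. \tag{2}$$
Moreover,
$$\frac{z_{t+1}}{|z_t|}=(I-P_t)w_t+\eta_t,\qquad \eta_t:=\frac{(I-P_t)(b_t+V_{t+1})}{|z_t|}. \tag{3}$$

We first bound the growth of the *overlap* $\Omega_t=\operatorname{tr}(P_tQ_t)$. It satisfies $\Omega_1=1$ and
$$\Omega_{t+1}=\Omega_t-|P_tw_t|^2+|Q_{t+1}q_{t+1}|^2.$$
The last term is at most $1-\langle q_{t+1},w_t\rangle^2$, which is the squared distance from $w_t$ to the line through $z_{t+1}$. By (3), this is at most $\min\{1,|P_tw_t|^2+|\eta_t|^2\}$. Thus
$$\Omega_{t+1}\le\Omega_t+\min\{1,|\eta_t|^2\}\le\Omega_t+2\log(1+|\eta_t|^2). \tag{4}$$

Next we show that the same quantity drives the energy. Put $e=\eta_t/|\eta_t|$, $g=\langle w_t,e\rangle$, $P'=P_t+ee^\top$ and $\delta=|P'w_t|^2$. By (3),
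$$\frac{|z_{t+1}|^2}{|z_t|^2}=1-\delta+(g+|\eta_t|)^2\ge(1-\delta)\big(1+(g+|\eta_t|)^2\big). \tag{5}$$
Let $\mathbb E'$ denote expectation given $\mathcal F_t$ and $V_{t+1}$. We have $\mathbb E'g=0$ and $\mathbb E'g^2\le2/n$. Since the second derivative of $\log(1+x^2)$ is at least $-1/4$,
$$\mathbb E'\log\big(1+(g+|\eta_t|)^2\big)\ge\log(1+|\eta_t|^2)-1/n.$$

Represent $w_t$ as $\zeta/|\zeta|$ with $\zeta\sim N(0,Q_t)$. Let $\zeta_0$ be the projection of $\zeta$ onto $\operatorname{range}Q_t\cap\ker P'$, a space of dimension at least $n-2t$. Then $\zeta_0$ is independent of $P'\zeta$, so
$$-\mathbb E'\log(1-\delta)\le\mathbb E'\frac{\delta}{1-\delta}\le\mathbb E'\frac{|P'\zeta|^2}{|\zeta_0|^2}\le\frac{\Omega_t+1}{n-2t-2}\le\frac{2\Omega_t+2}n.$$
With $a_t=\mathbb E\log(1+|\eta_t|^2)$, inequality (5) now gives
$$u_{t+1}\ge u_t+a_t-(2\,\mathbb E\Omega_t+3)/n. \tag{6}$$

Jensen's inequality gives $\mathbb E\log\chi_d^2\ge-\log\mathbb E(1/\chi_d^2)=\log(d-2)$. So $u_1\ge\log(n-2)\ge0$, while (2) gives $u_t\le3\log n$ for $t\le T$. In particular, all terms in (6) are finite for $t<T$.

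Let $M=\sum_{t<T}a_t$. By (4), $\mathbb E\Omega_t\le1+2M$. Summing (6) yields
$$3\log n\ge M-(4M+5)/10.$$
Hence $M\le5\log n+1$, and $2\,\mathbb E\Omega_t+3\le25\log n$ for all $t\le T$.

Finally, given $\mathcal F_t$, the variable $|z_t|^2|\eta_t|^2$ is a noncentral $\chi^2_{n-t}$, which stochastically dominates the central one. Convexity of $\log(1+e^x)$ gives $a_t\ge\log\big(1+(n-t-2)e^{-u_t}\big)$. Substituting in (6),
$$e^{u_{t+1}}\ge n^{-25/n}\big(e^{u_t}+n-t-2\big).$$
Iterate this inequality and sum (2) over $t$. $\blacksquare$

Zero input has regret at most $\sigma^2nT(T+1)/2$ on $\Lambda$. Theorem 2 therefore gives the exact asymptotics
$$R_T^*=(1+o(1))\,\sigma^2\,\frac{nT(T+1)}2\qquad\text{when }T=o(n/\log n).$$

*Proof of the lower bound in Theorem 1.* The inner sum in Theorem 2 is at least $c\min\{t,n/\log n\}$. Since $R_T^*$ is nondecreasing in $T$, this gives the first term of $\psi$ for every $T$. For $T<n^2$ the second term is dominated by the first. For $T\ge n^2$ it is supplied by Proposition 1. $\blacksquare$

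## VI. Attaining the limits by adaptive control

Fix the parameters
$$N=\lceil n\log^2n\rceil,\quad m=\lceil n^{0.8}\rceil,\quad \ell=\lceil n^{1/4}\rceil,\quad \alpha=\frac{\log n}{20m},\quad \lambda=n^2\log^3n.$$
Put $\lambda_s=n^{1.85}e^{2\alpha(s-1)}$ for $s\le m+1$, so that $\lambda_{m+1}=n^{1.95}$, and put $\lambda_s=\lambda$ for $s\ge m+2$.

Let $\Gamma=[\Gamma_1,\dots,\Gamma_m]$ be an $n\times m$ standard Gaussian matrix drawn by the controller. We remove this randomization in Section VI-D. The probing signal is $\xi_t=\sqrt{\alpha\lambda_t/n}\,\Gamma_t$ for $t\le m$, and $\xi_t=0$ afterwards. For $t\le N$, the *start-up law* is $U_t=-\hat A_tY_t+\xi_t$, where
$$G_t=I+\sum_{s<t}\frac{Y_sY_s^\top}{\lambda_s},\qquad \hat A_t=\sum_{s<t}\frac{(Y_{s+1}-U_s)Y_s^\top}{\lambda_s}\,G_t^{-1}.$$

**Theorem 3.** *There is an absolute constant $\kappa_0$ such that the following holds with $E_0=\kappa_0n^2/\log n$. Let $n\ge n_0$, let $A\in\Lambda$, and fix any initial state with $|Y_1|\le4\sqrt n$. With probability at least $1-n^{-20}$, the start-up law gives*
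$$\max_{t\le N+1}|Y_t|^2\le3E_0,\qquad \sum_{t\le N+1}|Y_t|^2\le CnE_0,\qquad \max_{t\le N}|U_t|\le n.$$

The proof occupies the next three subsections. The constant $\kappa_0$ is chosen first, and $n_0$ afterwards.

### A. The energy balance

Let $\Phi_t$ have columns $\phi_s=Y_s/\sqrt{\lambda_s}$, and let $W_t$ have columns $V_{s+1}/\sqrt{\lambda_s}$, in both cases for $s<t$. Define
$$r_t=G_t^{-1}Y_t,\qquad p_t=\Phi_t^\top r_t,\qquad X_t=(A-\hat A_t)Y_t.$$
Then $Y_t=r_t+\Phi_tp_t$ and $\hat A_tY_t=(A\Phi_t+W_t)p_t$. Hence
$$X_t=Ar_t-W_tp_t,\qquad Y_{t+1}=X_t+\xi_t+V_{t+1}. \tag{7}$$

We measure dissipation by
$$d_t=Y_t^\top(I-G_t^{-1})Y_t=|p_t|^2+|\Phi_tp_t|^2,\qquad f_t=|A^\top X_t-r_t|^2.$$
Note that $|r_t|^2+|p_t|^2=|Y_t|^2-d_t$. Expanding the squares and using (7),
$$f_t+|W_t^\top X_t+p_t|^2=|A^\top X_t|^2+|W_t^\top X_t|^2-2|X_t|^2+|Y_t|^2-d_t.$$
Since $\|A\|\le1$, it follows that
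$$|X_t|^2\le|Y_t|^2-d_t-f_t+|W_t^\top X_t|^2. \tag{8}$$

The state depends on $\Gamma$, so we need an estimate that is uniform over states. Write $K(y)=[Ay,A^2y,\dots,A^\ell y]$. The next lemma is proved in Appendix II.

**Lemma 2.** *Let $Z$ be an $n\times m'$ standard Gaussian matrix, with $m'\in\{m,m+1\}$. With probability at least $1-e^{-cn}$, we have $\|Z\|\le3\sqrt n$, and every unit vector $y$ with $\|K(y)\|\le2$ satisfies*
$$\Big|\,\|Z^\top K(y)\|_F-\sqrt{m'}\,\|K(y)\|_F\Big|\le5\sqrt{n\log n}.$$

Let $\mathcal G$ be the event on which the following hold for all $t\le N$ and $s\le m$:

- $|V_{t+1}|\le2\sqrt n$, $\ |\Gamma_s|^2\le1.1n$, and $\|[V_2,\dots,V_{N+1}]\|\le3\sqrt N$;
- $|\langle X_t,V_{t+1}\rangle|\le10\sqrt{\log n}\,|X_t|$ and $|\langle X_s,\Gamma_s\rangle|\le10\sqrt{\log n}\,|X_s|$;
- the conclusions of Lemma 2 hold for $\Gamma$ and for $\mathsf V=[V_2,\dots,V_{m+2}]$.

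Since $X_t$ is independent of $V_{t+1}$ and $\Gamma_t$, Gaussian tail bounds give $\mathbb P(\mathcal G)\ge1-n^{-20}$. The rest of the proof is deterministic and takes place on $\mathcal G$.

For every vector $x$ and every $t\le N$,
$$|W_t^\top x|^2\le n^{-1.85}|\mathsf V^\top x|^2+\frac{9N}\lambda|x|^2\le10n^{-0.85}|x|^2. \tag{9}$$
Together with (8) and the formula for $\hat A_tY_t$, this gives
$$|X_t|^2\le(1+Cn^{-0.85})|Y_t|^2,\qquad |\hat A_tY_t|\le\sqrt{2d_t}. \tag{10}$$
For $m<t\le N$, equations (7) and (8) give
$$|Y_{t+1}|^2\le|Y_t|^2-d_t-f_t+|W_t^\top X_t|^2+20\sqrt{\log n}\,|X_t|+4n. \tag{11}$$
In particular, for such $t$,
$$|Y_t|^2\le3E_0\quad\Longrightarrow\quad|Y_{t+1}|^2\le|Y_t|^2-d_t+n^{-0.8}E_0. \tag{12}$$

### B. Probing implies lasting dissipation

After probing ends, the controller continues to damp the components of the state along the probing directions.

**Lemma 3.** *We have $|Y_s|^2\le\lambda_s$ for $s\le m+1$. Moreover, for $m+2\le t<N$,*
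$$\frac\alpha n|\Gamma^\top X_t|^2\le C\big(d_t+d_{t+1}+f_t+|W_t^\top X_t|^2+n\big),$$
*where $C$ does not depend on $\kappa_0$.*

*Proof.* The first claim holds at $s=1$. Suppose it holds at some $s\le m$. Since $n=o(\alpha\lambda_s)$, the definition of $\mathcal G$ and (10) give
$$|X_s|^2\le(1+o(\alpha))\lambda_s,\qquad |\xi_s+V_{s+1}|^2\le(1.1+o(1))\alpha\lambda_s,$$
$$|\langle X_s,\xi_s+V_{s+1}\rangle|\le C\lambda_s\sqrt{\alpha(\log n)/n}=o(\alpha\lambda_s).$$
Hence $|Y_{s+1}|^2\le(1+2\alpha)\lambda_s\le\lambda_{s+1}$.

For the second claim, write $\Phi=\Phi_{m+1}$, $W=W_{m+1}$ and $\bar\Phi=\Phi_{m+2}$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Pad $p_s$ with zeros and put $b_s=e_s-p_s/\sqrt{\lambda_s}$, so that $\Phi b_s=r_s/\sqrt{\lambda_s}$.

Because $p_s=\Phi_s^\top r_s$, the vector $(\Phi b_s,b_s)$ is orthogonal to $(\phi_j,e_j)$ for all $j<s$. Thus the vectors $(\Phi b_s,b_s)$ are the unnormalized Gram–Schmidt orthogonalization of the vectors $(\phi_s,e_s)$. They are mutually orthogonal and have norm at most $\sqrt2$. With $B=[b_1,\dots,b_m]$, we conclude that $\|B\|\le\sqrt2$ and $\|\Phi B\|\le\sqrt2$.

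For $s\le m$, the dynamics (7) can be written as
$$e^\alpha[\phi_2,\dots,\phi_{m+1}]=(A\Phi+W)B+\sqrt{\alpha/n}\,\Gamma. \tag{13}$$
This shows that $\|\bar\Phi\|\le1+\sqrt2+o(1)\le3$. For $t\ge m+2$ we have $G_t\succeq I+\bar\Phi\bar\Phi^\top$, and therefore $I-G_t^{-1}\succeq\bar\Phi\bar\Phi^\top/10$. Consequently,
$$|\bar\Phi^\top X_t|\le|\bar\Phi^\top Y_{t+1}|+3|V_{t+1}|\le\sqrt{10d_{t+1}}+6\sqrt n,$$
$$|\bar\Phi^\top A^\top X_t|\le|p_t|+3\sqrt{f_t}\le\sqrt{d_t}+3\sqrt{f_t}.$$
Applying the transpose of (13) to $X_t$ gives
$$\sqrt{\alpha/n}\,|\Gamma^\top X_t|\le e^\alpha|\bar\Phi^\top X_t|+\sqrt2\,|\bar\Phi^\top A^\top X_t|+\sqrt2\,|W_t^\top X_t|,$$
and the claim follows. $\blacksquare$

### C. Large states cannot persist

Over a short window, there are two possibilities. If successive states are correlated, least squares dissipates energy directly. If they are nearly orthogonal, Lemma 2 prevents them from avoiding the probing directions.

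**Lemma 4.** *Let $m+2\le t_0\le N+1-\ell$, and suppose that $E:=|Y_{t_0}|^2\in[E_0,2E_0]$. If $\kappa_0$ is large enough, then $|Y_{t_0+\ell}|^2\le E$.*

*Proof.* Suppose not, and let $J=\{t_0,\dots,t_0+\ell-1\}$. By (12), the energy can rise by only $o(E)$ within the window. Since it ends above $E$,
$$|Y_t|^2=(1+o(1))E\quad(t_0\le t\le t_0+\ell),\qquad \sum_{t\in J}d_t\le\ell n^{-0.8}E. \tag{14}$$

The motion is then nearly free. By (10) and Cauchy–Schwarz, for $1\le j\le\ell$ both $Y_{t_0+j}$ and $X_{t_0+j-1}$ lie within distance
$$\sum_{t\in J}\big(\sqrt{2d_t}+2\sqrt n\big)\le2\ell n^{-0.4}\sqrt E$$
of $A^jY_{t_0}$. Put $y=Y_{t_0}/\sqrt E$. Since $\ell^{3/2}n^{-0.4}=o(1)$, the matrices $E^{-1/2}[Y_{t+1}]_{t\in J}$ and $E^{-1/2}[X_t]_{t\in J}$ both differ from $K(y)$ by $o(1)$ in Frobenius norm. In particular, $\|K(y)\|_F^2=(1+o(1))\ell$.

The states are also nearly orthogonal. For $s<t$ in $J$ we have $G_t\succeq I+Y_sY_s^\top/\lambda$, so $d_t\ge\langle Y_s,Y_t\rangle^2/(2\lambda)$. By (14),
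$$\sum_{s<t\text{ in }J}\langle Y_s,Y_t\rangle^2\le2\lambda\ell^2n^{-0.8}E=o(E^2).$$
Thus $E^{-1/2}[Y_t]_{t\in J}$ has spectral norm $1+o(1)$. The first $\ell-1$ columns of $K(y)$ therefore form a matrix of norm at most $1+o(1)$. The last column has length at most one, so $\|K(y)\|\le2$.

Lemma 2 now applies to $y$. Since $m\ell\ge n^{1.05}$, it gives
$$\sum_{t\in J}|Z^\top X_t|^2=(1+o(1))\,m\ell E\qquad\text{for }Z=\Gamma\text{ and }Z=\mathsf V. \tag{15}$$
This remains true if the last index is omitted, because one term is $O(nE)$.

Write $E=\kappa n^2/\log n$, where $\kappa_0\le\kappa\le2\kappa_0$. By (9) and (15),
$$\sum_{t\in J}|W_t^\top X_t|^2\le C\big(n^{-1.05}+N/\lambda\big)\ell E=o(\ell n).$$
Summing (11) over $J$ therefore gives
$$\sum_{t\in J}(d_t+f_t)\le(20\sqrt\kappa+5)\,\ell n.$$
Now sum Lemma 3 over all but the last index of $J$. By (15), the left side is $(1+o(1))\kappa\ell n/20$. We obtain $\kappa\le C(\sqrt\kappa+1)$ with $C$ independent of $\kappa_0$, which is false for large $\kappa_0$. $\blacksquare$

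*Proof of Theorem 3.* Lemma 3 and (12) give $|Y_t|^2\le E_0$ for $t\le m+2$. Cut the later times into windows of length $\ell$. By (12), a window that starts below $E_0$ ends below $2E_0$. By Lemma 4, a full window that starts in $[E_0,2E_0]$ also ends at or below $2E_0$. Another use of (12) gives $|Y_t|^2\le3E_0$ at all times up to $N+1$. The bound on $U_t$ follows from (10) and $d_t\le|Y_t|^2$.

It remains to bound the total energy. The times $t\le m+1$ contribute $O(n^{2.75})$. Let $S$ and $D$ be the sums of $|Y_t|^2$ and $d_t$ over $m+2\le t\le N$. By (12), $D=O(n^{2.2}\log n)$. Put
$$G_t'=\lambda I+\sum_{m+2\le s<t}Y_sY_s^\top,\qquad h_t=Y_t^\top(G_t')^{-1}Y_t.$$
Since $\lambda I\preceq G_t'\preceq\lambda G_t$, we have $|Y_t|^2-d_t\le\lambda h_t\le|Y_t|^2$. The rank-one determinant identity and the arithmetic–geometric mean inequality give
$$\sum_{t=m+2}^N\log(1+h_t)=\log\det\frac{G_{N+1}'}{\lambda}\le n\log\Big(1+\frac S{n\lambda}\Big).$$
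Here $S/(n\lambda)\le3NE_0/(n\lambda)\le1/2$. Use $\log(1+h)\ge h-h^2/2$ on the left, and $\log(1+x)\le x-x^2/3$ for $0\le x\le1/2$ on the right. The linear terms cancel, leaving
$$S^2\le\tfrac92nE_0S+3n\lambda D.$$
Hence $S\le\frac92nE_0+O(n^{2.6}\log^2n)\le CnE_0$. $\blacksquare$

### D. From start-up to all horizons

After time $N$, certainty equivalence suffices. The following lemma is proved in Appendix III.

**Lemma 5.** *Let $n\ge n_0$. Any controller on $t\le N$ whose inputs always satisfy $|U_t|\le n$ has a deterministic continuation such that, for all $A\in\Lambda$ and $T>N$,*
$$R_T-R_N\le C\big(\mathbb E|Y_{N+1}|^2+nN+n^2\log(T/n)\big).$$

*Proof of the upper bound in Theorem 1.* Zero input handles $T\le n/\log n$. For larger $T$, use the start-up law, but replace any input of norm greater than $n$ by zero. This changes nothing on the event of Theorem 3.

On every outcome, $|Y_t|\le Nn+\sum_{s\le N+1}|V_s|$ for $t\le N+1$, and this bound has $L^4$ norm $O(Nn)$. The exceptional event, including $|Y_1|>4\sqrt n$, has probability $O(n^{-20})$. By Cauchy–Schwarz, it contributes $o(1)$ to $\sum_{t\le N+1}\mathbb E|Y_t|^2$. Thus
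$$R_T\le C\min\{T,n\}E_0\quad(T\le N),\qquad \mathbb E|Y_{N+1}|^2\le CE_0.$$
Lemma 5 now gives $R_T\le C\psi(n,T)$ for all $T>n/\log n$.

To remove the randomization, set $U_1=0$ and run the start-up law, shifted by one step, from $Y_2$ through time $N$. Let $\omega$ be the fractional part of $n^{21}(Y_1)_1$. Generate $\Gamma$ from $\omega$ by a fixed Borel map that sends the uniform law to the Gaussian law.

Given $Y_2$, the coordinate $(Y_1)_1$ is Gaussian with variance at least $1/2$. So the conditional law of $\omega$ is within $Cn^{-21}$ of uniform in total variation. Also $|Y_2|\le4\sqrt n$ except with probability $e^{-cn}$. The exceptional probability therefore remains $O(n^{-20})$, and no other part of the argument uses the law of $\Gamma$. $\blacksquare$

## VII. Conclusion

We have determined the minimax regret and the minimum adaptation time for the linear regulation problem of [1], up to absolute constants, in all sufficiently large dimensions. Metric entropy gives the correct price of refining a model that is already good enough to damp the system. It misses the price of reaching that point, which is of order $\sigma^2n^3/\log n$. We have not optimized the constants, and the threshold $n_0$ produced by the proof is very large. The leading constant of the start-up term remains open.

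## Appendix I. Proof of Lemma 1

Fix a unit vector $v$. Given the past, $\langle v,Y_t\rangle$ is Gaussian with variance one, so the conditional mean of $e^{-\langle v,Y_t\rangle^2}$ is at most $3^{-1/2}$. Hence
$$\mathbb P(v^\top Gv\le L/4)\le e^{L/4}3^{-L/2}\le e^{-L/4}.$$
Take a $\frac14\sqrt{L/B}$-net of the sphere with at most $(144B/L)^{n/2}$ points. Suppose that $\operatorname{tr}G\le B$ and that $|G^{1/2}v|\ge\sqrt L/2$ on the net. Then $|G^{1/2}v|\ge\sqrt L/4$ on the whole sphere, so $G\succeq(L/16)I$.

Let $F=\sum_{t\in\mathcal I}V_{t+1}Y_t^\top$. The self-normalized inequality [11, Theorem 1] says that, for each fixed unit vector $u$, with probability at least $1-\delta$,
$$|(LI+G)^{-1/2}F^\top u|^2\le\log\det(I+G/L)+2\log(1/\delta).$$
Apply it on a $\frac12$-net of size at most $5^n$. With probability at least $1-e^{-x}$,
$$\|F(LI+G)^{-1/2}\|^2\le4\Big[n\log\Big(1+\frac{\operatorname{tr}G}{nL}\Big)+2n\log5+2x\Big].$$
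When $G\succeq(L/16)I$, we have $\hat A_{\mathcal I}-A=FG^{-1}$ and $\|(LI+G)G^{-2}\|\le272/L$. Combining these bounds proves the lemma. $\blacksquare$

## Appendix II. Proof of Lemma 2

The bound on $\|Z\|$ is standard. Fix a unit vector $y$ with $\|K(y)\|\le2$. The function $Z\mapsto\|Z^\top K(y)\|_F$ is $2$-Lipschitz, and its second moment is $m'\|K(y)\|_F^2$. Its variance is at most $4$, so its mean is within $2$ of $\sqrt{m'}\|K(y)\|_F$. By Gaussian concentration, it deviates from its mean by more than $4\sqrt{n\log n}$ with probability at most $2n^{-2n}$.

The set of admissible $y$ contains a $1/n$-net of itself with at most $(3n)^n$ points. Take a union bound over this net. Moving $y$ by $1/n$ changes $K(y)$ by at most $\sqrt\ell/n$ in Frobenius norm. When $\|Z\|\le3\sqrt n$, this changes both terms in the lemma by $o(1)$. $\blacksquare$

## Appendix III. Proof of Lemma 5

Split time into consecutive blocks $\mathcal I_j$, $j\ge0$, with lengths $L_j=2^jN$ and first elements $\tau_j$. For $j\ge1$, let $A_j=\hat A_{\mathcal I_{j-1}}$ if this matrix has norm at most $2$, and let $A_j=0$ otherwise. For $t\in\mathcal I_j$, apply $U_t=-A_jY_t$ if $|Y_t|\le|Y_{\tau_j}|+L_j$, and $U_t=0$ otherwise.

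Put $M_j=\max_{\tau_j\le t\le\tau_{j+1}}|Y_t|$ and $v_j=\max_{t\le\tau_{j+1}}|V_t|$. On every outcome,
$$M_0\le Nn+(N+1)v_0,\qquad M_j\le3M_{j-1}+L_j(3+v_j).$$
Iterating gives $M_j\le C3^jN(n+v_j)$, and so
$$M_j\le L_j^2(1+v_j). \tag{16}$$

For $j\ge1$, let $\mathcal E_j$ be the event that
$$v_j\le\sqrt{L_j},\qquad \sum_{t\in\mathcal I_j}|V_{t+1}|^2\le2nL_j,\qquad \|\hat A_{\mathcal I_{j-1}}-A\|\le\tfrac12.$$
Write $S_j=\sum_{t\in\mathcal I_j}|Y_t|^2$. By (16), the first condition implies $S_{j-1}\le L_j^7$. Also $n\log L_j=o(L_j)$ uniformly in $j$. Gaussian tail bounds and Lemma 1, with $x$ a small multiple of $L_j$, therefore give $\mathbb P(\mathcal E_j^c)\le e^{-cL_j}$.

On $\mathcal E_j$, induction shows that the feedback is active throughout the block and that $|Y_{t+1}|\le\frac12|Y_t|+|V_{t+1}|$. Consequently,
$$S_j\le2|Y_{\tau_j}|^2+8nL_j,\qquad |Y_{\tau_{j+1}}|\le2^{-L_j}L_j^3+2\sqrt{L_j}\le3\sqrt{L_j}.$$
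In particular, $S_j\le9nL_j$ on $\mathcal E_{j-1}\cap\mathcal E_j$ for $j\ge2$.

The cost of block $j$ is at most $\|A_j-A\|^2S_j$ on $\mathcal E_j$, and it is always at most $9L_jM_j^2$. By (16) and Cauchy–Schwarz, the failure of any $\mathcal E_i$ with $\max\{1,j-2\}\le i\le j$ contributes $O(1)$ to its expectation. Blocks $1$ and $2$ therefore cost at most $C(\mathbb E|Y_{N+1}|^2+nN)$.

For $j\ge3$, on $\mathcal E_{j-2}\cap\mathcal E_{j-1}\cap\mathcal E_j$ we have both $S_{j-1}\le9nL_{j-1}$ and $S_j\le9nL_j$. Integrate Lemma 1, with $B=9nL_{j-1}$, over squared errors up to $1/4$. This gives
$$\mathbb E\big[\|A_j-A\|^2;\ \mathcal E_{j-2}\cap\mathcal E_{j-1}\cap\mathcal E_j\big]\le Cn/L_j.$$
So block $j$ has expected cost at most $Cn^2$. At most $1+\log_2(T/N)$ blocks with $j\ge1$ begin by time $T$, and summing over them proves the lemma. $\blacksquare$

## References

[1] M. Raginsky, "Divergence-based characterization of fundamental limitations of adaptive dynamical systems," *Proc. Allerton Conf.*, 2010.

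[2] G. Zames, "Adaptive control: towards a complexity-based general theory," *Automatica*, vol. 34, 1998.

[3] A. S. Nemirovski and Ya. Z. Tsypkin, "Optimal algorithms for adaptive control," *Avtomatika i Telemekhanika*, 1984.

[4] T. L. Lai, "Asymptotically efficient adaptive control in stochastic regression models," *Adv. Appl. Math.*, vol. 7, 1986.

[5] Y. Jedra and A. Proutiere, "Minimal expected regret in linear quadratic control," arXiv:2109.14429.

[6] Z. Liu, "Minimax regret rates for adaptive LQG control on fixed parameter sets," arXiv:2611.01739.

[7] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," arXiv:2007.06650.

[8] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," arXiv:2205.14035.

[9] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *Proc. COLT*, 2020.

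[10] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: towards a sharp analysis of linear system identification," *Proc. COLT*, 2018.

[11] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *Proc. NIPS*, 2011.

[12] B. Bercu, "Weighted estimation and tracking for ARMAX models," *SIAM J. Control Optim.*, vol. 33, 1995.

[13] L. Guo, "Self-convergence of weighted least-squares with applications to stochastic adaptive control," *IEEE Trans. Automat. Control*, vol. 41, 1996.

[14] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[15] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.

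[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
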